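\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\la}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Gaussian concentration, phase coexistence and amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}
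\maketitle

\begin{abstract}
For the zero-field Ising ferromagnet on an infinite, locally finite, transitive graph, at any
temperature strictly below the critical one, we prove that the plus phase satisfies the Gaussian
concentration bound if and only if the graph is non-amenable. It follows that the uniqueness
criterion of Chazottes and Redig characterizes amenability: a countable group is amenable exactly
when, for finite spin spaces and absolutely summable potentials, an invariant Gibbs measure with
Gaussian concentration is always the only invariant one. On non-amenable transitive graphs, the
proof also gives finite susceptibility and exponential decay of the truncated two-point function of
the plus phase at all these temperatures.
\end{abstract}

\section{Introduction}

In \cite{CR}, Chazottes and Redig showed that a translation-invariant Gibbs measure on $\Zd$ which
satisfies the Gaussian concentration bound is the only translation-invariant Gibbs measure of its
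potential. This extended \cite{CMRU}. Their paper ends with the observation that $\Zd$ can be
replaced by an amenable group. Here we ask whether amenability is merely what the proof needs, or
whether it is the reason why concentration and phase coexistence exclude each other.

We show that it is the reason, and that the Ising model detects this at every temperature below the
critical one. On an infinite, locally finite, transitive graph, and for every $\beta>\beta_c$, the
plus phase satisfies the Gaussian concentration bound if and only if the graph is non-amenable
(Theorem \ref{main}). Hence every non-amenable countable group carries a finite-range potential with
two invariant Gibbs measures which both satisfy the bound (Theorem \ref{groups}).

On $\Zd$, the bound holds under Dobrushin's condition \cite{Ku} and, for the Ising model, at all
$\beta<\beta_c$ \cite{CGT}. The plus phase at large $\beta$ only obeys weaker inequalities
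\cite{CCKR}. In the non-amenable setting, the closest results known to us are the following. For
Markov chains indexed by trees, Shriver \cite{Sh} proved concentration in the Hamming distance under
a contraction condition which reaches beyond the uniqueness threshold. For free groups, a failure of
the uniqueness criterion is therefore to be expected from his work. Jonasson and Steif \cite{JS}
characterized non-amenability of transitive graphs by phase coexistence, at some temperature, in a
non-zero field. Hutchcroft \cite{Hu} proved continuity of the Ising magnetization on non-amenable
groups. On a general non-amenable graph there is no Markov chain structure, and contour estimates
require $\beta$ to be large. The difficulty is thus to go all the way down to $\beta_c$.

Our proof has three steps. We first show that the marginal of the plus phase on any finite set $W$
is at most $\e^{\eta|W|}$ times the marginal of an Ising model in a \emph{positive} field, where
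$\eta>0$ is as small as we like. Next we show that forcing two copies of the system to disagree on
$W$ costs exponentially more than forcing them to agree. Both steps start from the argument by which
Lebowitz and Pfister \cite{LP} proved positivity of the surface tension, which we combine with the
isoperimetric inequality. Finally, we insert the two estimates in a two-copy version of Aizenman's
backbone expansion \cite{Ai}.

As a by-product, we obtain finite susceptibility and exponential decay of the truncated two-point
function for all $\beta>\beta_c$ on non-amenable transitive graphs. On $\Zd$, exponential decay is
due to Duminil-Copin, Goswami and Raoufi \cite{DGR}. For Bernoulli percolation on non-amenable
transitive graphs, the corresponding statement follows from a theorem of Hermon and Hutchcroft
\cite{HH}. We use neither result: the proof of Theorem \ref{main} relies only on classical
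correlation inequalities.

Section 2 fixes the notation and recalls these inequalities. Section 3 contains the main result and
its proof. Section 4 gives the applications to groups, to relative entropy and to correlations. In
Section 5 we drop transitivity.

\section{Setting}

\subsection{Graphs, configurations and local oscillations}

Let $G=(V,E)$ be a countably infinite simple graph, not necessarily connected, whose degrees are at
most $D<\infty$. It is \emph{transitive} if its automorphisms act transitively on $V$. For
$A\subset V$, let $E_A$ be the set of edges with at least one endpoint in $A$, and $\partial A$ the
set of those with exactly one. We call $G$ \emph{non-amenable} if
\[
\kappa=\inf\big\{|\partial A|/|A| : A\subset V \text{ finite and non-empty}\big\}
\]
is positive. For a finitely supported $v:V\to[0,\infty)$ and weights $p_e\ge0$, we have the co-area
formula
\begin{equation}\label{coarea}
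\sum_{xy\in E}p_{xy}\,|v_x-v_y|=\int_0^\infty\sum_{e\in\partial\{v>s\}}p_e\dd s .
\end{equation}

The configuration space is $\Omega=S^V$ with $S$ finite. Except in Section \ref{secgroups}, we take
$S=\{-1,1\}$ and write $\si_A=\prod_{x\in A}\si_x$. In particular $\si_e=\si_x\si_y$ for an edge
$e=xy$. A function $f$ on $\Omega$ is \emph{local} if it depends on finitely many spins. As in
\cite{CR}, its oscillations are
\[
\delta_xf=\sup\{f(\si)-f(\xi):\si_y=\xi_y\text{ for all }y\ne x\},
\qquad \|\delta f\|_p^p=\sum_{x\in V}(\delta_xf)^p .
\]

\subsection{The Ising model}

For a finite $\la\subset V$ and $b,h\ge0$, let $\mu_{\la,b,h}$ be the probability measure on
configurations equal to $+1$ outside $\la$ given by
\[
\mu_{\la,b,h}(\si)=\frac1{Z_{\la,b,h}}\exp\Big(b\sum_{e\in E_\la}\si_e+h\sum_{x\in\la}\si_x\Big).
\]
Expectations are written $\av{\cdot}_{\la,b,h}$, and $h$ is omitted when it is zero. The \emph{plus
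phase} is $\mu_b^+=\lim_{\la\uparrow V}\mu_{\la,b}$, and $\mu_b^-$ is its image under
$\si\mapsto-\si$. Both are Gibbs measures, invariant under all automorphisms of $G$. Put
\[
m(b)=\inf_{x\in V}\int\si_x\dd\mu_b^+ ,
\]
which is non-decreasing in $b$. For transitive $G$, the critical point is
$\beta_c=\inf\{b:m(b)>0\}$.

If $\kappa>0$, then $m(b)>0$ for large $b$. Indeed, a vertex $x$ lies in at most $(\e D)^n$
connected sets of size $n$, so flipping its minus cluster gives the Peierls bound
$\mu_b^+(\si_x=-1)\le\sum_{n\ge1}(\e D)^n\e^{-2b\kappa n}$.

\subsection{Correlation inequalities}\label{ineq}

Consider finitely many $\pm1$ variables, and let $\av{\cdot}$ be the measure with weights
$\exp(\sum_AJ_A\si_A)$, where all $J_A\ge0$. Spins frozen to $+1$ are treated as the constant $1$.
The \emph{Griffiths inequalities} (see \cite[Chapter 3]{FV}) state that
\[
\av{\si_A}\ge0,\qquad \av{\si_A\si_B}\ge\av{\si_A}\av{\si_B}.
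\]
Thus $\av{\si_A}$ is non-decreasing in every coupling, and $\av{\si_A}\ge\tanh J_A$.

Let $\av{\cdot}^\sim$ be a second measure, with couplings satisfying $|\tilde J_A|\le J_A$. We then
say that $\av{\cdot}$ \emph{dominates} $\av{\cdot}^\sim$, and write
$\Delta(f)=\av f-\av f^\sim$. The \emph{Ginibre--Lebowitz inequality} \cite{Gi,Le} reads
\begin{equation}\label{GL}
\Delta(\si_A\si_B)\ \ge\ \big|\av{\si_A}\,\Delta(\si_B)-\av{\si_B}\,\Delta(\si_A)\big| .
\end{equation}
In particular $\Delta(\si_A)\ge0$. To recall why \eqref{GL} holds, take independent samples $\si$
and $\tilde\si$, and put $\chi_x=\si_x\tilde\si_x$. Given $\chi$, the couplings of $\si$ are
$J_A+\tilde J_A\chi_A\ge0$. Hence
$(\si_A\pm\tilde\si_A)(\si_B\mp\tilde\si_B)=\si_A\si_B(1\pm\chi_A)(1\mp\chi_B)$ has non-negative
mean, which is \eqref{GL}.

These inequalities survive when some $J_A=|\tilde J_A|$ tend to infinity. So we also speak of
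domination when the first measure is conditioned on certain products of spins being $+1$, and the
second on the same products taking any prescribed compatible values.

Two more facts about $\mu_{\la,b,h}$ are needed. By the \emph{FKG inequality} \cite[Chapter 3]{FV},
it is positively associated: non-decreasing functions have non-negative covariance. By the
\emph{GHS inequality} \cite{GHS}, the function $h\mapsto\av{\si_x}_{\la,b,h}$ is concave on
$[0,\infty)$.

\section{Gaussian concentration bound and the plus phase}

\subsection{Gaussian concentration bound}

\begin{definition}[\cite{CR}]
A probability measure $\mu$ on $\Omega$ satisfies $\gcb C$, where $0<C<\infty$, if every local
function $f$ obeys
\[
\int\e^{f-\int f\dd\mu}\dd\mu\le\e^{\frac C2\|\delta f\|_2^2}.
\]
\end{definition}

Under positive association it is enough to control linear functions. The device of comparing $f$
with a linear function goes back to Newman \cite{Ne}.

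\begin{lemma}\label{linear}
If $\mu$ is positively associated and $f$ is local, then
\[
\int\e^{f-\int f\dd\mu}\dd\mu\le
\iint\exp\Big(\sum_x\delta_xf\;\frac{\si_x-\si'_x}2\Big)\dd\mu(\si)\dd\mu(\si').
\]
\end{lemma}

\begin{proof}
Let $\ell=\frac12\sum_x(\delta_xf)\si_x$. The functions $f_1=(\ell+f)/2$ and $f_2=(\ell-f)/2$ are
non-decreasing, with $f=f_1-f_2$ and $\ell=f_1+f_2$. Writing $\mu(\cdot)$ for integrals, positive
association gives
\[
\mu(\e^f)\,\mu(\e^{-f})\le\mu(\e^{f_1})\,\mu(\e^{-f_2})\,\mu(\e^{-f_1})\,\mu(\e^{f_2})
\le\mu(\e^\ell)\,\mu(\e^{-\ell}).
\]
Finally $\mu(\e^{-f})\ge\e^{-\mu(f)}$ by Jensen's inequality.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Let $G$ be an infinite, locally finite, transitive graph, and let $\beta>\beta_c$. Then
$\mu_\beta^+$ satisfies $\gcb C$ for some $C$ if and only if $G$ is non-amenable. The same holds for
$\mu^-_\beta$.
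\end{theorem}

The ``only if'' part is the argument of \cite{CMRU,CR}. For the ``if'' part we need four lemmas. In
all of them we assume
\begin{equation}\label{H}
\kappa>0,\qquad 0<\beta_0<\beta,\qquad m:=m(\beta_0)>0,
\end{equation}
and we put $c_0=\kappa m^2\le D$. A \emph{constant} is a number depending only on $D$, $\kappa$,
$m$, $\beta_0$ and $\beta$. In particular, constants do not depend on the finite set $\la$. By the
Griffiths inequalities, $\av{\si_x}_{\la,b,h}\ge m$ whenever $b\ge\beta_0$ and $h\ge0$.

The first lemma is the inequality of Lebowitz and Pfister \cite{LP}, followed by isoperimetry.

\begin{lemma}\label{LP}
Let $\av{\cdot}$ and $\av{\cdot}^\sim$ be measures on configurations equal to $+1$ outside $\la$.
Suppose that the first dominates the second, and that $\av{\si_x}\ge m$ for all $x$. Then
\[
\sum_{e\in E_\la}\Delta(\si_e)\ge c_0\sum_{x\in\la}\Delta(\si_x).
\]
\end{lemma}

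\begin{proof}
The function $v_x=\Delta(\si_x)/\av{\si_x}$ vanishes outside $\la$, and
$v_x\ge\Delta(\si_x)\ge0$. By \eqref{GL}, we have $\Delta(\si_x\si_y)\ge m^2|v_x-v_y|$. By
\eqref{coarea}, we have $\sum_{xy\in E_\la}|v_x-v_y|\ge\kappa\sum_xv_x$.
\end{proof}

\subsection{Comparison with a positive field}

\begin{lemma}\label{field}
For every $\eta>0$ there is $\eps$ with $0<\eps\le\min(\eta,\beta-\beta_0)$, depending only on
$\eta$ and on constants, such that for all finite $\la$, all $W\subset\la$ and all
$\xi\in\{-1,1\}^W$,
\[
\mu_{\la,\beta}(\si=\xi\text{ on }W)\le\e^{\eta|W|}\,
\mu_{\la,\beta-\eps,c_0\eps}(\si=\xi\text{ on }W).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $\xi\equiv1$.} For $b\ge\beta_0$ and $h\ge0$, let
\[
\Phi(b,h)=\log\frac{\mu_{\la,b,h}(\si=1\text{ on }W)}{\mu_{\la,b,h}(\si=\xi\text{ on }W)}.
\]
The measure conditioned on the first event dominates the measure conditioned on the second. For this
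pair, $\partial_b\Phi=\sum_{e\in E_\la}\Delta(\si_e)$ and
$\partial_h\Phi=\sum_{x\in\la}\Delta(\si_x)$. Lemma \ref{LP} gives
\begin{equation}\label{transport}
\partial_b\Phi\ge c_0\,\partial_h\Phi .
\end{equation}
Therefore $\Phi(\beta-\eps,c_0\eps)\le\Phi(\beta,0)$ for $0<\eps\le\beta-\beta_0$. This is the first
inequality in
\begin{equation}\label{reduce}
\begin{split}
\frac{\mu_{\la,\beta}(\si=\xi\text{ on }W)}{\mu_{\la,\beta-\eps,c_0\eps}(\si=\xi\text{ on }W)}
&\le\frac{\mu_{\la,\beta}(\si=1\text{ on }W)}{\mu_{\la,\beta-\eps,c_0\eps}(\si=1\text{ on }W)}\\
&\le\frac{\mu_{\la,\beta}(\si=1\text{ on }W)}{\mu_{\la,\beta-\eps}(\si=1\text{ on }W)},
\end{split}
\end{equation}
and the second follows from the Griffiths inequalities.

\emph{Step 2: a uniform modulus of continuity.} Fix any finite $\la'$ and $x\in\la'$, and let
$M(b,h)=\av{\si_x}_{\la',b,h}$. For $b\ge\beta_0$ and $h\ge0$ we have
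\begin{equation}\label{twosided}
c_0\,\partial_hM\le\partial_bM\le D\,\partial_hM .
\end{equation}
The lower bound is \eqref{transport} in $\la'$ with $W=\{x\}$ and $\xi=-1$, since then
$\Phi=\log\frac{1+M}{1-M}$. For the upper bound, note that $\si_y+\si_z-\si_y\si_z$ is
non-decreasing. By FKG, $\Cov(\si_x,\si_y\si_z)\le\Cov(\si_x,\si_y)+\Cov(\si_x,\si_z)$, and we sum
over the edges $yz$.

Put $\varphi(\eps)=M(\beta,0)-M(\beta-\eps,0)\in[0,1]$. We use in turn the upper bound in
\eqref{twosided}, concavity in $h$, and the lower bound in \eqref{twosided}:
\begin{align*}
\varphi(\eps)&\le M(\beta-\eps,D\eps)-M(\beta-\eps,0)\\
&\le\frac{2D}{c_0}\big[M(\beta-\eps,c_0\eps/2)-M(\beta-\eps,0)\big]\\
&\le\frac{2D}{c_0}\big[M(\beta-\eps/2,0)-M(\beta-\eps,0)\big]
=\frac{2D}{c_0}\big[\varphi(\eps)-\varphi(\eps/2)\big].
\end{align*}
Hence $\varphi(\eps/2)\le(1-\frac{c_0}{2D})\varphi(\eps)$. Take $\eps=2^{-n}(\beta-\beta_0)$, with
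$n$ so large that $\eps\le\eta$ and $(1-\frac{c_0}{2D})^n\le\eta$. Then $\varphi(\eps)\le\eta$,
whatever $\la'$ and $x$ are.

\emph{Step 3.} Write $W=\{x_1,\dots,x_k\}$ and $\la_i=\la\setminus\{x_1,\dots,x_{i-1}\}$. Then
\[
\mu_{\la,b}(\si=1\text{ on }W)=\prod_{i=1}^k\frac{1+\av{\si_{x_i}}_{\la_i,b}}2 .
\]
By Step 2, the last ratio in \eqref{reduce} is at most $(1+\eta)^{|W|}$.
\end{proof}

\subsection{The cost of disagreement}

We now work with two configurations $\si,\si'$, both equal to $+1$ outside $\la$. Put
\[
q_x=\si_x\si'_x,\qquad t_x=\frac{\si_x-\si'_x}2=\si_x\ind\{q_x=-1\},
\]
and define the products $q_A$, $q_e$ and $t_A$ as for $\si$. The expansion of the next subsection
changes the weights of some edges, so the following lemma allows for this change.

\begin{lemma}\label{cost}
There is a constant $c_1>0$ with the following property. Let $W\subset\la$ and $F\subset E_W$, and
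let $P_b$ be the probability measure on pairs $(\si,\si')$ with weights proportional to
\[
\prod_{e\in F}\cosh\big(b(1+q_e)\big)\prod_{e\in E_\la\setminus F}\e^{b(\si_e+\si'_e)}.
\]
Then $P_\beta(q=-1\text{ on }W)\le\e^{-c_1|W|}\,P_\beta(q=1\text{ on }W)$.
\end{lemma}

\begin{proof}
We have $\cosh(b(1+q_e))=\e^{j(b)(1+q_e)}$ with $j(b)=\frac12\log\cosh2b$. So $P_b$ has non-negative
couplings. Note that $j'(b)=\tanh 2b$ and $\tanh j(b)=\tanh^2b$. Put
\[
\Psi(b)=\log\frac{P_b(q=1\text{ on }W)}{P_b(q=-1\text{ on }W)} .
\]
Expanding $\prod_{x\in W}(1\pm q_x)$ and using the first Griffiths inequality shows that
$\Psi\ge0$. Let $\theta=\tanh\beta_0$ and $\beta_1=(\beta_0+\beta)/2$. We bound $\Psi'(b)$ from
below for $b\in[\beta_1,\beta]$.

\emph{Step 1: a weighted perimeter.} Let $\av{\cdot}$ and $\av{\cdot}^\sim$ be $P_b$ conditioned on
$q=1$ on $W$ and on $q=-1$ on $W$, respectively. The first dominates the second, and
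\[
\Psi'(b)=\tanh(2b)\sum_{e\in F}\Delta(q_e)
+\sum_{e\in E_\la\setminus F}\big(\Delta(\si_e)+\Delta(\si'_e)\big).
\]
For $e\notin F$, apply \eqref{GL} to $\si_e=q_e\si'_e$. This gives
$\Delta(\si_e)\ge\av{\si'_e}\Delta(q_e)-\av{q_e}\Delta(\si'_e)$. Since $\av{\si'_e}\ge\theta$ and
$\av{q_e}\le1$, we get $\Delta(\si_e)+\Delta(\si'_e)\ge\theta\Delta(q_e)$. Thus
$\Psi'(b)\ge\theta\sum_{e\in E_\la}\Delta(q_e)$.

Let $a_x=\av{q_x}$. By the Griffiths inequalities, $\av{q_e}\ge\theta^2$ for every edge, whether or
not it lies in $F$. Consequently
\begin{equation}\label{harnack}
a_x\ge\theta^2a_y\qquad\text{for all }xy\in E .
\end{equation}
We have $a=1$ outside $\la$, and all components of $G$ are infinite because $\kappa>0$. Hence $a>0$
everywhere. The function $v_x=\Delta(q_x)/a_x$ is non-negative, equals $2$ on $W$, and vanishes
outside $\la$. Another application of \eqref{GL} yields
\begin{equation}\label{perimeter}
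\Psi'(b)\ge\theta\sum_{xy\in E}a_xa_y\,|v_x-v_y| .
\end{equation}

\emph{Step 2: the weights are small on at most $C_1|W|$ sites.} Consider the Ising model in $\la$
with plus boundary condition, zero field, inverse temperature $s$, and the edges of $F$ deleted.
Denote its partition function by $Z_s^F$ and its expectations by $\av{\cdot}^F_s$. It is dominated
by $\av{\cdot}_{\la,s}$. Let
\[
B=\{x:\av{\si_x}^F_{\beta_1}<m/2\}.
\]
For $s\in[\beta_0,\beta_1]$ and $x\in B$, we have $\av{\si_x}_{\la,s}-\av{\si_x}^F_s\ge m/2$. Since
$\av{\si_e}_s^F\ge0$ for $e\in F$, Lemma \ref{LP} gives
\[
\frac{\mathrm d}{\mathrm ds}\log\frac{Z_{\la,s}}{Z^F_s}
\ge\sum_{e\in E_\la}\big(\av{\si_e}_{\la,s}-\av{\si_e}^F_s\big)\ge\frac{c_0m}2|B| .
\]
On the other hand, $Z_{\la,s}/Z_s^F=\av{\exp(s\sum_{e\in F}\si_e)}_s^F$ lies between $1$ and
$\e^{\beta D|W|}$. Integrating over $[\beta_0,\beta_1]$, we find
\[
|B|\le C_1|W|,\qquad C_1=\frac{2\beta D}{c_0m(\beta_1-\beta_0)} .
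\]
Removing from $\av{\cdot}$ the conditioning and the couplings on $F$ leaves two independent copies
of $\av{\cdot}_b^F$. By the Griffiths inequalities, $a_x\ge(\av{\si_x}^F_b)^2\ge m^2/4$ for
$x\notin B$.

\emph{Step 3: the weights are very small on far fewer sites.} Let
$B_r=\{x:a_x<\theta^{2r}m^2/4\}$, so that $B_0\subset B$. By \eqref{harnack}, the set $B_r$ contains
$B_{r+1}$ and all its neighbours. Hence $|B_r|\ge(1+\kappa/D)|B_{r+1}|$. Choose a constant $r$ with
$C_1(1+\kappa/D)^{-r}\le\kappa/(2D)$. Then at most $\kappa|W|/2$ edges touch $B_r$.

For $0<s<2$, the set $\{v>s\}$ is finite and contains $W$. So it has at least $\kappa|W|$ boundary
edges, and at least $\kappa|W|/2$ of them do not touch $B_r$. By \eqref{perimeter} and
\eqref{coarea},
\[
\Psi'(b)\ge\theta\,\big(\theta^{2r}m^2/4\big)^2\,\kappa|W| .
\]
Integrating over $[\beta_1,\beta]$ completes the proof.
\end{proof}

\subsection{Expansion in walks}

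Let $\EE_{b,h}$ denote expectation under $\mu_{\la,b,h}\otimes\mu_{\la,b,h}$. Add a vertex $*$ with
$\si_*=\si'_*=1$, and let $E^*_\la=E_\la\cup\{x*:x\in\la\}$. Put $J_e=b$ on $E_\la$, and $J_e=h$ on
the new edges. We have
\[
\e^{J_e(\si_e+\si'_e)}=\cosh\big(J_e(1+q_e)\big)+\si_e\sinh\big(J_e(1+q_e)\big).
\]
For $\omega\subset E_\la^*$, let $\odd(\omega)$ be the set of vertices \emph{of $\la$} with odd
degree in $\omega$. Multiply the last identity over the edges, and sum over $\si$ at fixed $q$. For
$A\subset\la$ and any function $\psi$, this gives
\begin{equation}\label{expansion}
\EE_{b,h}[\si_A\psi(q)]=\sum_q\psi(q)\sum_{\omega:\,\odd(\omega)=A}w_{b,h}(q,\omega),
\end{equation}
where
\[
w_{b,h}(q,\omega)=\frac{2^{|\la|}}{Z_{\la,b,h}^2}
\prod_{e\in\omega}\sinh\big(J_e(1+q_e)\big)
\prod_{e\in E^*_\la\setminus\omega}\cosh\big(J_e(1+q_e)\big)\ \ge0 .
\]
This weight vanishes unless $q$ is constant on each connected component of $\omega$.

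Following \cite{Ai}, we extract walks from $\omega$. Fix a total order on $E$. Let
$\gamma=(\gamma_1,\dots,\gamma_k)$ be a sequence of walks in $G$, with all vertices in $\la$ and with
$2k$ distinct endpoints. We run through the walks one after the other. A step which leaves $x$ along
$e$ \emph{cancels} $e$ and all smaller edges of $E$ at $x$. We call $\gamma$ \emph{admissible} if no
step uses an edge cancelled by an earlier step. In that case no edge is used twice.

We write $|\gamma|$ for the total number of steps, $V(\gamma)$ and $E(\gamma)$ for the vertices and
edges visited, $\End(\gamma)$ for the set of endpoints, and $\bar\gamma$ for the set of cancelled
edges. For admissible $\gamma$,
\begin{equation}\label{sizes}
E(\gamma)\subset\bar\gamma\subset E_{V(\gamma)},\qquad|\bar\gamma|\le D|\gamma|,\qquad
|V(\gamma)|\ge2|\gamma|/D .
\end{equation}

Say that $\omega$ \emph{carries} $\gamma$ if $\omega\cap\bar\gamma=E(\gamma)$. A sequence $\gamma$
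is admissible and carried by $\omega$ if and only if it obeys the following rule.
\begin{itemize}
\item[(R)] Each step uses the smallest edge of $\omega\cap E$ at the current vertex which has not
been used before.
\end{itemize}
Indeed, both conditions say that all steps use distinct edges of $\omega$, and that an edge of
$\omega$ cancelled by a step is used at that step or earlier. In particular, $\omega$ carries at most
one admissible $\gamma$ with given starting points and given lengths.

For admissible $\gamma$, define
\[
\rho^\pm_{b,h}(\gamma)=\sum_{q:\ q=\pm1\text{ on }V(\gamma)}\ \
\sum_{\substack{\omega\text{ carries }\gamma\\ \odd(\omega)=\End(\gamma)}}w_{b,h}(q,\omega).
\]
In this sum, $\omega\setminus E(\gamma)$ ranges over all subsets of $E_\la^*\setminus\bar\gamma$ with
no odd vertex in $\la$. Undoing the expansion on $E^*_\la\setminus\bar\gamma$, we obtain
\begin{equation}\label{spinform}
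\rho^\pm_{b,h}(\gamma)=
\EE_{b,h}\Big[\ind\{q=\pm1\text{ on }V(\gamma)\}\prod_{e\in\bar\gamma}R_e(b)\Big],
\end{equation}
where
\[
R_e(b)=\e^{-b(\si_e+\si'_e)}\times
\begin{cases}\sinh2b&\text{if }e\in E(\gamma),\\
\cosh(b(1+q_e))&\text{if }e\in\bar\gamma\setminus E(\gamma).\end{cases}
\]

\begin{lemma}\label{walks}
\leavevmode
\begin{itemize}
\item[\rm(a)] Fix a total order on $\la$. Call $\gamma$ \emph{ordered} if its starting points $x_i$
and final points $y_i$ satisfy $x_1<\dots<x_k$ and $x_i<y_i$. Then, for non-empty $A\subset\la$,
\[
\EE_{\beta,0}[t_A]\le
\sum_{\substack{\gamma\text{ admissible, ordered}\\ \End(\gamma)=A}}\rho^-_{\beta,0}(\gamma).
\]
\item[\rm(b)] There are constants $K,c>0$ such that, for all distinct $x_1,\dots,x_k\in\la$ and all
$n_1,\dots,n_k\ge1$,
\[
\sum_\gamma\rho^-_{\beta,0}(\gamma)\le K^k\,\e^{-c(n_1+\dots+n_k)} .
\]
The sum is over the admissible $\gamma$ in which each $\gamma_i$ starts at $x_i$ and has $n_i$ steps.
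\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply \eqref{expansion} to $t_A=\si_A\ind\{q=-1\text{ on }A\}$, and consider a pair $(q,\omega)$
which contributes. Then $q=-1$ on every component of $\omega$ meeting $A$, so these components lie in
$\la$.

Start at the smallest point of $A$ and follow (R) until another point of $A$ is reached. Discard
these two points from $A$ and repeat, always among the unused edges. The walker is never stuck: as
long as it has not reached one of the other remaining points of $A$, an odd number of unused edges of
$\omega$ meet its position. We end with an ordered admissible $\gamma$, carried by $\omega$, such
that $\End(\gamma)=A$ and $q=-1$ on $V(\gamma)$. So $(q,\omega)$ contributes to the right-hand side.

(b) Let $n=n_1+\dots+n_k$. By \eqref{spinform}, the two numbers $\rho^\pm_{\beta,0}(\gamma)$ are the
same positive multiple of the probabilities $P_\beta(q=\pm1\text{ on }W)$ of Lemma \ref{cost}, with
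$W=V(\gamma)$ and $F=\bar\gamma$. Put $c=c_1/D$. That lemma and \eqref{sizes} give
\begin{equation}\label{one}
\rho^-_{\beta,0}(\gamma)\le\e^{-2cn}\rho^+_{\beta,0}(\gamma).
\end{equation}

Next we switch on a field. Let $L=2+2\coth2\beta_0$, so that $|\partial_b\log R_e(b)|\le L$ on
$[\beta_0,\beta]$. Apply Lemma \ref{field} with $\eta=c/((L+4)D)$, and put $b=\beta-\eps$ and
$h=c_0\eps>0$. The integrand in \eqref{spinform} is non-negative and depends on the spins at no more
than $2Dn$ sites. Replacing both copies of $\mu_{\la,\beta}$ by $\mu_{\la,b,h}$ therefore costs a
factor of at most $\e^{4D\eta n}$. Replacing all $R_e(\beta)$ by $R_e(b)$ costs at most
$\e^{LD\eta n}$. Thus
\begin{equation}\label{two}
\rho^+_{\beta,0}(\gamma)\le\e^{cn}\rho^+_{b,h}(\gamma).
\end{equation}

Finally, we use the field to remove the final points $y_1,\dots,y_k$ of $\gamma$ from
$\odd(\omega)$. Let $X=\{x_1,\dots,x_k\}$ and $K=\coth2h$. In the sum defining
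$\rho^+_{b,h}(\gamma)$, replace $\omega$ by its symmetric difference with $\{y_1*,\dots,y_k*\}$. For
fixed $\gamma$ this map is injective. The image still carries $\gamma$, and its set of odd vertices
is $X$. Since $q_{y_i}=1$, each of the $k$ changes exchanges a factor $\sinh2h$ with a factor
$\cosh2h$. Hence
\[
\rho^+_{b,h}(\gamma)\le K^k\sum_q\
\sum_{\substack{\omega\text{ carries }\gamma\\ \odd(\omega)=X}}w_{b,h}(q,\omega).
\]
Each $\omega$ carries at most one of the sequences $\gamma$ under consideration. By
\eqref{expansion},
\begin{equation}\label{three}
\sum_\gamma\rho^+_{b,h}(\gamma)\le K^k\,\EE_{b,h}[\si_X]\le K^k .
\end{equation}
Combining \eqref{one}, \eqref{two} and \eqref{three} proves (b).
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
By symmetry it is enough to treat $\mu_\beta^+$.

Suppose that $G$ is non-amenable. Any $\beta_0\in(\beta_c,\beta)$ satisfies \eqref{H}. Let
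$u\in[0,\infty)^\la$, and order $\la$ so that $u$ is non-increasing. For an ordered $\gamma$ we then
have $u_{y_i}\le u_{x_i}$, so that $\prod_{x\in\End(\gamma)}u_x\le\prod_iu_{x_i}^2$. Put
$K'=K\sum_{n\ge1}\e^{-cn}$. We apply Lemma \ref{walks}(a), group the sequences $\gamma$ according to
their set $X$ of starting points, and sum Lemma \ref{walks}(b) over the lengths:
\begin{equation}\label{product}
\begin{split}
\EE_{\beta,0}\prod_{x\in\la}(1+u_xt_x)
&=\sum_{A\subset\la}\EE_{\beta,0}[t_A]\prod_{x\in A}u_x\\
&\le\sum_{X\subset\la}\prod_{x\in X}K'u_x^2\ \le\ \e^{K'\|u\|_2^2}.
\end{split}
\end{equation}
If $u_x\le1/2$, then $\e^{u_xt_x}\le(1+u_xt_x)\e^{u_x^2}$. If $u_x>1/2$, then
$\e^{u_xt_x}\le\e^{2u_x^2}$. Applying \eqref{product} to $u_x\ind\{u_x\le1/2\}$, we obtain
\[
\EE_{\beta,0}\exp\Big(\sum_{x\in\la}u_xt_x\Big)\le\e^{(K'+2)\|u\|_2^2}.
\]
Now let $f$ be local, let $\la$ contain the sites on which it depends, and take $u=\delta f$. By
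Lemma \ref{linear},
\[
\int\e^{f-\int f\dd\mu_{\la,\beta}}\dd\mu_{\la,\beta}\le\e^{(K'+2)\|\delta f\|_2^2}.
\]
Letting $\la\uparrow V$ shows that $\mu_\beta^+$ satisfies $\gcb{2K'+4}$.

Conversely, suppose that $\mu_\beta^+$ satisfies $\gcb C$. Let $A$ be finite, let
$\Sigma=\sum_{x\in A}\si_x$, and let $s>0$. Flipping all spins in $A$ changes the energy by at most
$2\beta|\partial A|$. Together with Jensen's inequality, this gives
\[
\e^{-2\beta|\partial A|+s\,m(\beta)|A|}\le\int\e^{-s\Sigma}\dd\mu^+_\beta
\le\e^{-s\,m(\beta)|A|+2Cs^2|A|}.
\]
Taking $s=m(\beta)/(2C)$ and the infimum over $A$, we find
\begin{equation}\label{lower}
\kappa\ge\frac{m(\beta)^2}{4\beta C}>0 ,
\end{equation}
so $G$ is non-amenable.
\end{proof}

\begin{remark}
Both directions are quantitative. The proof bounds $C$ from above in terms of $D$, $\kappa$,
$m(\beta_0)$, $\beta_0$ and $\beta$, while \eqref{lower} forces
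$C\ge m(\beta)^2/(4\beta\kappa)$. We have not tried to optimize the upper bound.
\end{remark}

\section{Applications: a characterization of amenability, and more}

\subsection{Uniqueness of invariant Gibbs measures}\label{secgroups}

Let $\Gamma$ be a countably infinite group. It acts on $S^\Gamma$ by $(\tau_g\si)_x=\si_{g^{-1}x}$. A
\emph{potential} is a family of functions $U(A,\cdot)$, indexed by the finite subsets of $\Gamma$,
such that $U(A,\cdot)$ depends only on the spins in $A$. We assume that it is invariant, that is,
$U(gA,\tau_g\si)=U(A,\si)$, and absolutely summable, that is,
$\sum_{A\ni1}\|U(A,\cdot)\|_\infty<\infty$.

Let $\mathcal G_\tau(U)$ be the set of $\Gamma$-invariant Gibbs measures of $U$. These are the
measures called equilibrium states in \cite{CR}; no variational principle is meant here. We say that
\emph{the uniqueness criterion holds for $U$} if $\mathcal G_\tau(U)=\{\mu\}$ whenever
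$\mu\in\mathcal G_\tau(U)$ satisfies $\gcb C$ for some $C$.

\begin{theorem}\label{groups}
For a countably infinite group $\Gamma$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Gamma$ is amenable.
\item[\rm(ii)] The uniqueness criterion holds for every finite $S$ and every invariant, absolutely
summable potential.
\item[\rm(iii)] The uniqueness criterion holds for every invariant, finite-range, ferromagnetic pair
potential with $S=\{-1,1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is the closing remark of \cite{CR}, and we include the argument
for completeness. Let $\mu,\nu\in\mathcal G_\tau(U)$, where $\mu$ satisfies $\gcb C$. Let $f$ depend
on the spins in a finite set $B\ni1$. Take finite sets $F_n$ with $|F_ng\triangle F_n|=o(|F_n|)$ for
all $g$, and put $\la_n=F_nB$. By dominated convergence,
\[
b_n:=\sum_{A\ni1}\|U(A,\cdot)\|_\infty\,\big|\{g\in\la_n:gA\not\subset\la_n\}\big|=o(|F_n|).
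\]
The number $b_n$ bounds the total interaction between $\la_n$ and its complement. Hence
$\nu\le\e^{4b_n}\mu$ on events depending only on the spins in $\la_n$.

The function $f_n=\sum_{g\in F_n}f\circ\tau_{g^{-1}}$ depends only on these spins, and
$\|\delta f_n\|_2^2\le\|\delta f_n\|_1\sup_x\delta_xf_n\le|F_n|\,\|\delta f\|_1^2$. For real $s$,
Jensen's inequality gives
\[
s|F_n|\Big(\int f\dd\nu-\int f\dd\mu\Big)\le\log\int\e^{s(f_n-\int f_n\dd\mu)}\dd\nu
\le4b_n+\frac C2s^2|F_n|\,\|\delta f\|_1^2 .
\]
Divide by $|F_n|$, let $n\to\infty$, and then let $s\to0$ from both sides. This shows that
$\nu=\mu$.

The implication (ii)$\Rightarrow$(iii) is trivial. Suppose now that $\Gamma$ is not amenable. By
F\o lner's criterion, there is a finite symmetric set $T\subset\Gamma\setminus\{1\}$ such that the
graph with edges $\{g,gs\}$, $g\in\Gamma$, $s\in T$, has $\kappa>0$. Left translations act
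transitively on this graph by automorphisms, and $\beta_c<\infty$. For any $\beta>\beta_c$, the
measures $\mu_\beta^+$ and $\mu_\beta^-$ are distinct invariant Gibbs measures of the Ising
potential. By Theorem \ref{main}, both satisfy the Gaussian concentration bound. So (iii) fails.
\end{proof}

Finite groups are amenable and have a single Gibbs measure for each potential, so the equivalence
holds trivially for them too.

\subsection{Relative entropy}

The uniqueness proof in \cite{CR} has two halves. Concentration makes the relative entropy of order
volume, and the Gibbs property makes it negligible compared with the volume. On non-amenable graphs
the first half applies inside the coexistence region. Let $s_A(\nu|\mu)$ denote the relative entropy
of the marginals on $A$.

\begin{proposition}
Let $G$ be transitive and non-amenable, let $\beta>\beta_c$, and let $C$ be as in Theorem
\ref{main}. For every probability measure $\nu$ on $\Omega$ and every finite $A\subset V$,
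\[
s_A(\nu|\mu^+_\beta)\ge\frac1{8C}\sum_{x\in A}\Big(\int\si_x\dd\nu-m(\beta)\Big)^2 .
\]
\end{proposition}

\begin{proof}
Let $d_x=\int\si_x\dd\nu-m(\beta)$ and $f=\frac1{4C}\sum_{x\in A}d_x\si_x$. Combine $\gcb C$ with the
inequality $s_A(\nu|\mu_\beta^+)\ge\int f\dd\nu-\log\int\e^f\dd\mu_\beta^+$.
\end{proof}

In particular $s_A(\mu_\beta^-|\mu_\beta^+)\ge m(\beta)^2|A|/(2C)$ for all finite $A$. So the two
phases do not form a zero information distance set in the sense of \cite{CR}, whichever sequence of
volumes is used.

\subsection{Decay of correlations}

\begin{proposition}\label{decay}
Let $G$ be transitive and non-amenable, and let $\beta>\beta_c$. There are $C',c>0$ such that, for
all $x\in V$ and $n\ge1$,
\begin{equation}\label{decayeq}
\sum_{y:\,\dist(x,y)\ge n}\Cov_{\mu_\beta^+}(\si_x,\si_y)\le C'\e^{-cn}.
\end{equation}
In particular, the susceptibility $\sum_y\Cov_{\mu_\beta^+}(\si_x,\si_y)$ is finite.
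\end{proposition}

\begin{proof}
For distinct $x,y\in\la$, we have $\Cov_{\mu_{\la,\beta}}(\si_x,\si_y)=2\,\EE_{\beta,0}[t_xt_y]$.
Order $\la$ with $x$ first, and apply Lemma \ref{walks} with $k=1$. A walk from $x$ to $y$ has at
least $\dist(x,y)$ steps. So the finite-volume version of the sum in \eqref{decayeq} is at most
$2K\sum_{j\ge n}\e^{-cj}$. The covariances are non-negative, and Fatou's lemma gives the result.
\end{proof}

\section{Generalization}

In the ``if'' part of Theorem \ref{main}, transitivity served only to obtain \eqref{H} from
$\beta>\beta_c$. Lemmas \ref{LP}--\ref{walks}, and the deductions made from them, use nothing but
\eqref{H} and the bound on the degrees. We have therefore proved the following.

\begin{theorem}
Let $G$ be a non-amenable graph with degrees at most $D$. Suppose that
$m=\inf_x\int\si_x\dd\mu^+_{\beta_0}>0$, and let $\beta>\beta_0$. Then $\mu_\beta^+$ satisfies
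$\gcb C$ and \eqref{decayeq}, with $C$, $C'$ and $c$ depending only on $D$, $\kappa$, $m$, $\beta_0$
and $\beta$.
\end{theorem}

The argument needs an interval of inverse temperatures below $\beta$ on which the magnetization is
positive. It thus says nothing about $\beta=\beta_c$, and we do not know whether the critical Ising
measure satisfies the Gaussian concentration bound on every non-amenable transitive graph.

\end{document}
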